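\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{\bf Kernel Cauchy Ridge Regression under Arbitrary Noise:\\ Minimax Rates Governed by the Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust regression asks how well a function can be learned when little is known about the noise. Wen, Betken and Koolen showed that the \textit{kernel Cauchy ridge regressor} (\textit{KCRR}) comes within an arbitrarily small power of $n$ of the minimax rate $n^{-2\alpha/(2\alpha+d)}$, for H\"older smoothness $\alpha\le1$ and symmetric unimodal noise with a logarithmic moment. We remove the loss in the rate, the restriction on $\alpha$ and all three conditions on the noise law, and we determine how the risk depends on that law. First, KCRR attains the rate $n^{-2\alpha/(2\alpha+d)}$ for every $\alpha>0$, every design and every noise law $F$. For asymmetric $F$, the regression function is recovered up to an additive constant, which is not identifiable. Second, we let validation choose the clipping bounds and a linear combination of shifted Cauchy losses. On a H\"older ball of radius $B$, the resulting estimator has asymptotic squared $L_2$-risk of order
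\[
B^{2d/(2\alpha+d)}\,\bigl(nI(F)\bigr)^{-2\alpha/(2\alpha+d)},
\]
where $I(F)$ is the Fisher information. It uses no knowledge of $F$, $\alpha$, $B$ or the design, and it is optimal up to a factor depending only on $\alpha$ and $d$, even among estimators that know $F$. For Student and Pareto noise, a single Cauchy loss suffices.
\end{abstract}

\section{Introduction}\label{sec:intro}

Robust regression is concerned with responses whose errors are too large or too irregular for least squares. A satisfactory theory should answer two questions. For which noise distributions can the regression function be learned at the usual nonparametric rate? And which feature of the noise determines the accuracy that can be reached?

Much of the theory for kernel methods answers the first question through moments. For instance, \citet{feng2015} study the correntropy loss under a fourth moment, and \citet{wang2026} obtains optimal rates for random features under finitely many moments. Such conditions exclude Cauchy noise and heavy Pareto noise. To cover these, \citet{wen2025} introduce the \textit{kernel Cauchy ridge regressor} (\textit{KCRR}), a clipped and regularized minimizer of the empirical Cauchy risk in a Gaussian \textit{reproducing kernel Hilbert space} (\textit{RKHS}). They assume that the noise is symmetric, has a density decreasing away from zero, and has a finite logarithmic moment. For $\alpha$-H\"older functions with $\alpha\le1$ and any small $q>0$, they prove the squared $L_2$-rate
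\begin{equation}\label{eq:old}
n^{-\frac{2\alpha}{(2\alpha+d)(1+q)}}.
\end{equation}

This leaves both questions open for KCRR. The rate \eqref{eq:old} is not the minimax rate, and skewed or multimodal noise is not covered. Moreover, the stochastic term in the underlying bound is proportional to the squared scale $\sigma^2$ of the loss, and $\sigma$ must be at least four times the clipping level. The bound therefore does not reflect the benefit of small or sharply peaked noise.

In this paper, we allow every noise law. We first prove calibration inequalities in which the admissible scales do not depend on the clipping level. We then show that the stochastic error of KCRR is governed by the asymptotic variance $V$ of the corresponding M-estimator of location. The difficulty is that $V$ describes the loss only near its minimum, while for rough functions and arbitrary designs the estimator need not be uniformly close to its target. We use the fact that the relevant ball of the RKHS has two different complexities. At polynomially small resolution it has dimension of order $K=n^{d/(2\alpha+d)}$. At logarithmically small resolution its entropy is only $o(K)$. Hence the region where the estimator is far from its target can be fixed at negligible cost, and elsewhere the loss can be linearized.

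Our contributions are the following.

\textit{(i)} We show that the Cauchy loss is calibrated at every scale for symmetric unimodal noise, and at all large scales for arbitrary noise. The general criterion has a threshold that cannot be lowered (Theorem~\ref{thm:cal}).

\textit{(ii)} We prove that KCRR itself attains the rate $n^{-2\alpha/(2\alpha+d)}$, with no extra power or logarithm, for all $\alpha>0$, all designs and all noise laws (Theorem~\ref{thm:kcrr}).

\textit{(iii)} As our main result, we construct a validated version of KCRR that needs no prior information and whose risk has the optimal order jointly in the sample size, the H\"older radius and the noise law (Theorems~\ref{thm:main} and~\ref{thm:lower}). The noise enters this order only through its Fisher information.

Section~\ref{sec:setup} introduces the model and the estimators. Section~\ref{sec:main} states the results and compares them with earlier work. Section~\ref{sec:error} contains the error analysis, Section~\ref{sec:proofs} the proofs, and Section~\ref{sec:conclusion} concluding remarks.

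\section{Robust Regression: KCRR under Arbitrary Noise}\label{sec:setup}

We describe the model in Section~\ref{sec:model}, the noise in Section~\ref{sec:noise}, the losses in Section~\ref{sec:loss} and the estimators in Section~\ref{sec:est}.

\subsection{Robust Regression}\label{sec:model}

Let $\X=[0,1]^d$. The sample $D=(X_i,Y_i)_{i=1}^n$ consists of independent copies of $(X,Y)$, where
\begin{equation}\label{eq:model}
Y=f^*(X)+\epsilon,\qquad X\sim P_X,\qquad \epsilon\sim F\text{ independent of }X.
\end{equation}
The design $P_X$ is any distribution on $\X$, so other compact domains are covered by rescaling. The noise law $F$ is any distribution on $\R$. Since a constant can be moved between $f^*$ and $\epsilon$, the target will be $f^*+b$ for a deterministic number $b$ depending only on $F$ and the loss.

We write $\|\cdot\|$ for the norm of $L_2(P_X)$ and $\|\cdot\|_n$ for its empirical version. For functions of $x$, $\|\cdot\|_\infty$ is the supremum over all of $\X$. Expectations and sample means of functions of $(X,\epsilon)$ are denoted by $P$ and $P_n$. The Fourier transform is $\mathcal Ff(\omega)=\int f(x)e^{-i\omega\cdot x}dx$.

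The letter $c$ denotes positive constants that depend \emph{only on $d$ and the smoothness $\alpha$}. Constants $C$, and the threshold in the phrase ``for large $n$'', may depend on all quantities fixed in the statement at hand, including $F$ and the loss. They never depend on $n$, on $P_X$, or on the particular $f^*$ in its class. Both $c$ and $C$ may change from line to line.

\subsection{Arbitrary Noise and Its Fisher Information}\label{sec:noise}

Following \citet[Section 4.4]{huber1981}, we define for any $F$
\begin{equation}\label{eq:fisher}
I(F):=\sup\Bigl\{\frac{(\E\phi'(\epsilon))^2}{\E\phi(\epsilon)^2}:\ \phi\in C_c^\infty(\R),\ \E\phi(\epsilon)^2>0\Bigr\}\in(0,\infty].
\end{equation}
As shown there, $I(F)$ is finite if and only if $F$ has an absolutely continuous density $p$ with $\int (p')^2/p<\infty$, and then it equals this integral.

\begin{example}[Student and Cauchy Noise]\label{ex:student}
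Let $p(t)\propto(1+t^2/(\nu s^2))^{-(\nu+1)/2}$ with $\nu,s>0$. The case $\nu=1$ is Cauchy noise, for which $I(F)=1/(2s^2)$.
\end{example}

\begin{example}[Pareto Noise]\label{ex:pareto}
Let $p(t)=(2s)^{-1}(1+\zeta|t|/s)^{-1-1/\zeta}$ with $\zeta,s>0$. Then $I(F)=(1+\zeta)^2/(s^2(1+2\zeta))$. As $\zeta$ grows, fewer moments exist, yet the information increases.
\end{example}

\subsection{The Cauchy Loss and Composite Cauchy Losses}\label{sec:loss}

The Cauchy loss of a residual $t$ at scale $\sigma>0$, and its derivative, are
\[
\ell_\sigma(t):=\sigma^2\log(1+t^2/\sigma^2),\qquad \psi_\sigma(t):=\frac{2\sigma^2t}{\sigma^2+t^2}.
\]
Note that $|\psi_\sigma|\le\sigma$ and $\psi_\sigma'\le2$. A \textit{composite Cauchy loss} is a finite sum $\ell=\sum_j\beta_j\ell_{\sigma_j}(\cdot-t_j)$ with real coefficients $\beta_j$ of either sign. Its score $\psi:=\ell'$ and the derivatives $\psi'$ and $\psi''$ are bounded.

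\begin{definition}[Center and Variance]\label{def:center}
A number $b$ is a \textit{center} of $\ell$ under $F$ if $\E\psi(\epsilon-b)=0$ and $a:=\E\psi'(\epsilon-b)>0$. In this case we put
\[
V=V(\ell,b):=\frac{\E\psi(\epsilon-b)^2}{a^2},\qquad g(u):=\E\bigl[\ell(\epsilon-b-u)-\ell(\epsilon-b)\bigr].
\]
The \textit{excess risk} of a bounded function $f$ is $\mathcal E(f):=\E\, g(f(X)-f^*(X)-b)$.
\end{definition}

The quantity $V$ is the classical asymptotic variance of an M-estimator \citep{huber1981}. Subtracting the loss of the target inside the expectation is also classical. Since $\ell$ is Lipschitz, it makes $g$ finite without any moment. Taylor's formula gives
\begin{equation}\label{eq:taylor}
|g(u)-au^2/2|\le C|u|^3.
\end{equation}

Let $\mathcal L_1$ be the set of Cauchy losses with rational scale, and $\mathcal L_\infty$ the set of composite Cauchy losses with rational parameters. For either set, let $V_{\mathcal L}(F)$ be the infimum of $V(\ell,b)$ over $\ell\in\mathcal L$ and all centers $b$ of $\ell$. The next lemma relates these variances to the Fisher information.

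\begin{lemma}[Efficiency]\label{lem:eff}
For every $F$ we have $V_{\mathcal L_\infty}(F)\le1/I(F)$. Moreover, $V_{\mathcal L_1}(F)\le1/I(F)$ in Example~\ref{ex:student}, and $V_{\mathcal L_1}(F)\le360/I(F)$ in Example~\ref{ex:pareto}, for all values of the parameters.
\end{lemma}

\subsection{Kernel Cauchy Ridge Regression}\label{sec:est}

Let $H$ be the RKHS on $\R^d$ of the kernel $\exp(-|x-x'|^2/\gamma^2)$. Its norm satisfies $\|f\|_\infty\le\|f\|_H$ and \citep[Theorem 10.12]{wendland2005}
\begin{equation}\label{eq:norm}
\|f\|_H^2=(2\pi)^{-d}\pi^{-d/2}\gamma^{-d}\int|\mathcal Ff(\omega)|^2e^{\gamma^2|\omega|^2/4}\,d\omega.
\end{equation}
A \textit{band} is a pair of bounded measurable functions $M_-<M_+$ on $\X$. The clipped version of $f$ is $\overline f:=\max\{M_-,\min\{f,M_+\}\}$. Given a loss $\ell$ and a band, we study $\overline f_D$, where
\begin{equation}\label{eq:kcrr}
f_D\in\argmin_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\ell\bigl(Y_i-\overline f(X_i)\bigr).
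\end{equation}
By the representer theorem this is a continuous and coercive problem in finite dimension, so minimizers exist. We fix a measurable choice. For $\ell=\ell_\sigma$ and $M_\pm=\pm M$, the function $\overline f_D$ is the KCRR of \citet{wen2025}. Throughout, we use
\begin{equation}\label{eq:param}
\lambda=1/n,\qquad \gamma=\sqrt{\log n}\,/N,
\end{equation}
where $N$ is a resolution parameter.

\begin{definition}[Validated KCRR]\label{def:val}
Let $\mathcal L\in\{\mathcal L_1,\mathcal L_\infty\}$. Consider the pairs formed by a loss in $\mathcal L$ and a rational-valued band that is constant on the cells of some dyadic partition of $\X$. Fix an enumeration of these countably many pairs.
\begin{enumerate}
\item Compute $\overline f_D$ for each of the first $n$ pairs and each $N\in\{1,\dots,n\}$.
\item To each of these functions add each intercept in $n^{-1}\mathbb Z\cap[-\log n,\log n]$, and clip the result to $[-\log n,\log n]$. This gives the \textit{candidates}.
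\item Let $\widehat f_{\mathcal L}$ be a candidate with the smallest empirical Cauchy risk at scale $\log n$ on a second, independent sample of size $n$.
\end{enumerate}
\end{definition}

The definition involves no unknown quantity. The second sample costs at most a factor of two in the rates below.

\section{Main Results and Statements}\label{sec:main}

Section~\ref{sec:cal} gives the calibration inequalities, and Section~\ref{sec:gen} bounds the excess risk. Section~\ref{sec:rates} derives upper and lower bounds for the $L_2$-risk, which Section~\ref{sec:comp} compares with the literature.

\subsection{Calibration Inequalities for the Cauchy Loss}\label{sec:cal}

\begin{theorem}\label{thm:cal}
Let $\ell=\ell_\sigma$. In each case below, $b$ is a center, $\theta>0$, and
\begin{equation}\label{eq:cal}
\theta\,\ell_\sigma(u)\le g(u)\le u^2\qquad\text{for all }u\in\R.
\end{equation}
\begin{enumerate}
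\item[(a)] $F$ is symmetric and unimodal about $0$, and $\sigma>0$ is arbitrary. Here $b=0$ and $\theta=a/2$.
\item[(b)] $\E\psi_\sigma(\epsilon-b)=0$ and $\pi_0:=\E\bigl[\sigma^2/(\sigma^2+(\epsilon-b)^2)\bigr]>1/2$. Here $\theta=(2\pi_0-1)/4$.
\item[(c)] $F$ is arbitrary and $\Pr(|\epsilon|\le\sigma/8)\ge3/4$. Here $\theta=1/20$ for a unique $b$. It satisfies $|b|\le\sigma/3$, and $b=0$ if $F$ is symmetric.
\end{enumerate}
\end{theorem}

No case links $\sigma$ to the clipping level. The threshold $1/2$ in (b) is sharp: for $\epsilon$ uniform on $\{-\sigma,\sigma\}$ and $b=0$, we have $\pi_0=1/2$ and $g(u)=\frac{\sigma^2}2\log(1+u^4/(4\sigma^4))$, so \eqref{eq:cal} fails for every $\theta>0$. Case (c) applies to every $F$ once $\sigma$ is large. It gives $a\ge2\theta=1/10$ and $V\le100\sigma^2$. Thus $V_{\mathcal L_1}(F)$ is always finite, and is at most a universal multiple of the squared upper quartile of $|\epsilon|$.

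\subsection{Generalization Bound with respect to the Cauchy Risk}\label{sec:gen}

We allow every order of smoothness, and we keep the H\"older radius separate from the size of the function.

\begin{assumption}[H\"older Smoothness]\label{ass:holder}
Let $\alpha,B,M_0>0$ and $k:=\lceil\alpha\rceil-1$. The function $f^*$ belongs to the class $\Sigma$ of functions on $\R^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by $M_0$, and whose partial derivatives of order $k$ are $(\alpha-k)$-H\"older continuous with constant $B$.
\end{assumption}

\begin{theorem}\label{thm:gen}
Let Assumption~\ref{ass:holder} hold, and let $\ell$ be a composite Cauchy loss with center $b$. Fix $\kappa>0$ and $0<w\le W$. Suppose that
\begin{equation}\label{eq:cond}
g(u)\ge\kappa u^2\ \text{ for }|u|\le W,\qquad M_+-(f^*+b),\ (f^*+b)-M_-\in[w,W]\ \text{ on }\X.
\end{equation}
Use \eqref{eq:param} with a fixed sequence $N\asymp n^{1/(2\alpha+d)}$. Then for large $n$, with probability at least $1-\exp(-N^d/\log n)$, every solution of \eqref{eq:kcrr} satisfies
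\begin{equation}\label{eq:gen}
\kappa\|\overline f_D-f^*-b\|^2\le\mathcal E(\overline f_D)\le c\,a\Bigl(B^2N^{-2\alpha}+V\,\frac{N^d}n\Bigr).
\end{equation}
The threshold for $n$ depends on the band only through $w$ and $W$.
\end{theorem}

Recall that $c$ depends only on $\alpha$ and $d$. The Lipschitz constant of the loss, the width of the band, $\kappa$ and $M_0$ do not appear on the right-hand side of \eqref{eq:gen}.

\subsection{Convergence Rates with respect to the $L_2$-Risk}\label{sec:rates}

We begin with the original KCRR, for which a bound $M_0$ on $f^*$ is known.

\begin{theorem}\label{thm:kcrr}
Let Assumption~\ref{ass:holder} hold, and let $F,\sigma,b,\theta$ be as in any case of Theorem~\ref{thm:cal}. Take $\ell=\ell_\sigma$ and $M_\pm=\pm M$ with $M>M_0+|b|$. Use \eqref{eq:param} with $N\asymp n^{1/(2\alpha+d)}$. Then for large $n$, with probability at least $1-\exp(-N^d/\log n)$,
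\[
\|\overline f_D-f^*-b\|^2\le c\,\frac{a}{\theta}\,\frac{M^2}{\ell_\sigma(2M)}\Bigl(B^2N^{-2\alpha}+V\,\frac{N^d}n\Bigr)\le Cn^{-\frac{2\alpha}{2\alpha+d}}.
\]
\end{theorem}

Under the assumptions of \citet{wen2025}, case (a) applies. Then $b=0$, $a/\theta=2$, and any fixed $\sigma>0$ may be used.

We now turn to the case in which nothing is known. Validation also removes the factor that depends on $M$. For $v>0$, put
\[
\Phi_n(v):=B^{\frac{2d}{2\alpha+d}}\Bigl(\frac vn\Bigr)^{\frac{2\alpha}{2\alpha+d}}.
\]
For large $n$, let $b_n$ be the center given by Theorem~\ref{thm:cal}(c) for $\sigma=\log n$. It depends only on $F$ and $n$, and it vanishes if $F$ is symmetric.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $F$ be any distribution on $\R$, let Assumption~\ref{ass:holder} hold, let $\mathcal L\in\{\mathcal L_1,\mathcal L_\infty\}$, and fix $v>V_{\mathcal L}(F)$. For large $n$, every design $P_X$ and every $f^*\in\Sigma$, the bound
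\begin{equation}\label{eq:main}
\|\widehat f_{\mathcal L}-f^*-b_n\|^2\le c\,\Phi_n(v)
\end{equation}
holds with probability at least $1-1/n$, and also in expectation. In particular, if $I(F)<\infty$, then for large $n$
\begin{equation}\label{eq:mainI}
\sup_{P_X}\sup_{f^*\in\Sigma}\E\|\widehat f_{\mathcal L_\infty}-f^*-b_n\|^2\le c\,B^{\frac{2d}{2\alpha+d}}\bigl(nI(F)\bigr)^{-\frac{2\alpha}{2\alpha+d}}.
\end{equation}
If $I(F)=\infty$, the left-hand side is $o(n^{-2\alpha/(2\alpha+d)})$. In Examples~\ref{ex:student} and~\ref{ex:pareto}, \eqref{eq:mainI} also holds for $\widehat f_{\mathcal L_1}$.
\end{theorem}

The matching lower bound follows from Assouad's method \citep[Chapter 2]{tsybakov2009}. We prove it in order to track the dependence on $F$ and to allow for the additive constant.

\begin{theorem}\label{thm:lower}
Let $I(F)<\infty$ and let $P_X$ be uniform on $\X$. For large $n$, every estimator $\widehat f$ based on $n$ observations, possibly depending on $F$ and $\Sigma$, satisfies
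\[
\sup_{f^*\in\Sigma}\E\min_{t\in\R}\|\widehat f-f^*-t\|^2\ge c\,B^{\frac{2d}{2\alpha+d}}\bigl(nI(F)\bigr)^{-\frac{2\alpha}{2\alpha+d}}.
\]
\end{theorem}

Hence one estimator is asymptotically minimax, up to a factor depending only on $\alpha$ and $d$, for each individual noise law of finite information. Heavy tails, skewness and multimodality affect the order of the risk only through $I(F)$.

\subsection{Comparison with Existing Convergence Rates}\label{sec:comp}

\subsubsection{Comparison with Rates for KCRR}

The closest results are Theorems 3.4 and 3.5 of \citet{wen2025}. In the table, $p$ and $q$ are arbitrarily small positive numbers, and $c_1$ depends on the noise.

\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
 & \citet{wen2025} & This paper\\\hline
Noise law & symmetric, unimodal, log-moment & arbitrary\\
Smoothness & $0<\alpha\le1$ & $\alpha>0$\\
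Scale, for their noise & $\sigma\ge\max\{4M,c_1\}$ & any $\sigma>0$\\
Rate, $M_0$ known & $n^{-2\alpha/((2\alpha+d)(1+q))}$ & $n^{-2\alpha/(2\alpha+d)}$\\
Rate, $M_0$ unknown & $n^{-2\alpha(1-2p)/((2\alpha+d)(1+q))}$ & $n^{-2\alpha/(2\alpha+d)}$, adaptive in $\alpha$\\
Variance factor & $\sigma^2\ge16M^2$ & $1/I(F)$, after validation
\end{tabular}
\end{center}

Theorem~\ref{thm:kcrr} keeps their estimator and their choice $\lambda\asymp1/n$. It enlarges the bandwidth by $\sqrt{\log n}$ and takes $M$ strictly above the size of the target.

\subsubsection{Comparison with Rates for Other Kernel Methods}

For least squares with Gaussian kernels of shrinking bandwidth, \citet{eberts2013} lose a small power of $n$, and \citet{hamm2021} lose a power of $\log n$. \citet{lin2025} reach the exact rate with a fixed bandwidth, assuming Sobolev smoothness above $d/2$, a Bernstein condition on the noise, and a condition on the eigenfunctions. \citet{kalogridis2026} derives rates for regularized M-estimators with convex losses in a fixed RKHS, under source and embedding conditions. Theorem~\ref{thm:gen} treats nonconvex losses and needs no spectral or design condition.

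\subsubsection{Comparison with Minimax Results for Non-Gaussian Noise}

\citet{zhao2023} determine the minimax order in $n$ for a known regular noise density, including the Cauchy density. \citet{cai2009} handle unknown symmetric noise in one dimension through medians of binned data. The variance $V$ appears in the analysis of M-type splines by \citet{cox1983}, and \citet{chichignoud2014} select a loss with small variance for pointwise estimation.

Reaching the information bound without knowing $F$ goes back to \citet{stone1975} and \citet{bickel1982} in parametric models. The role of the Fisher information in univariate Sobolev regression is classical too, and there even the exact constant is known under regularity conditions on the noise and the design \citep{golubev1992,efromovich1996}. We do not obtain an exact constant. To our knowledge, Theorem~\ref{thm:main} is the first bound of the optimal order in $(n,B,I(F))$ that holds adaptively for every noise law, design, dimension and H\"older exponent.

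\section{Error Analysis}\label{sec:error}

This section develops the tools for Theorem~\ref{thm:gen}, under its assumptions. Replacing $(\epsilon,f^*,M_0)$ by $(\epsilon-b,f^*+b,M_0+|b|)$, we may take $b=0$. Put
\[
K:=N^d,\qquad \rho:=1/\log n,\qquad \eta:=(\log n)^{-1/8}.
\]
Then $N^{-2\alpha}\asymp K/n$, and for large $n$ we have $\rho\le\eta^2$, $\gamma^{-d}\le\eta K$ and $\eta K\ge1$. An event holds \textit{with high probability} if it fails with probability at most $C\exp(-\eta^2K)$.

For $f\in H$ and a function $u$ on $\X$, define
\[
u_f:=\overline f-f^*,\qquad h[u](x,\epsilon):=\ell(\epsilon-u(x))-\ell(\epsilon).
\]
By \eqref{eq:cond},
\begin{equation}\label{eq:basic}
|u_f|\le W,\qquad |u_f-u_{f'}|\le|f-f'|,\qquad Ph[u_f]=\mathcal E(\overline f)\ge\kappa\|u_f\|^2.
\end{equation}
Moreover, $u_f(x)=f(x)-f^*(x)$ whenever either side is smaller than $w$ in absolute value. The definition of $f_D$ gives, for every $f_0\in H$,
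\begin{equation}\label{eq:erm}
n^{-1}\|f_D\|_H^2+P_nh[u_{f_D}]\le n^{-1}\|f_0\|_H^2+P_nh[u_{f_0}].
\end{equation}
Sections~\ref{sec:scales} and~\ref{sec:sample} treat the left-hand side, and Section~\ref{sec:approx} the right-hand side.

\subsection{Two Scales of the Gaussian RKHS}\label{sec:scales}

An $r$-net of a set is a subset that approximates every element to within $r$ in $\|\cdot\|_\infty$.

\begin{lemma}[Two Scales]\label{lem:scales}
For large $n$, the following hold.
\begin{enumerate}
\item[(i)] There is a linear space $E$ of bounded measurable functions with $\dim E\le cK$ such that every $f$ with $\|f\|_H\le n$ is within $n^{-2}$ of an element of $E$ in $\|\cdot\|_\infty$.
\item[(ii)] The ball $\{\|f\|_H\le n\}$ has a $1/n$-net, called the fine net, of size at most $\exp(CK\log n)$.
\item[(iii)] The ball $\{\|f\|_H\le\sqrt K\log n\}$ has a $\rho^3$-net, called the coarse net, of size at most $\exp(C\eta^2K)$.
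\end{enumerate}
\end{lemma}

Part (i) uses piecewise Taylor polynomials, as in \citet{vaart2009}. Part (iii) says that the entropy of the coarse net is negligible compared with $K$. The choice $\lambda=1/n$ will place $f_D$ in this smaller ball.

\subsection{Bounding the Sample Error}\label{sec:sample}

We use Bernstein's inequality in the following form.

\begin{lemma}\label{lem:bern}
Let $Z$ be a function of $(X,\epsilon)$ with $|Z|\le\Lambda|u(X)|$, where $|u|\le U$. For all $\delta,\tau>0$, with probability at least $1-2e^{-\tau}$,
\[
|(P_n-P)Z|\le\delta\|u\|^2+\bigl(\Lambda^2/\delta+2\Lambda U\bigr)\tau/n.
\]
\end{lemma}

\begin{proposition}[Sample Error]\label{prop:sample}
For large $n$, the following hold with high probability.
\begin{enumerate}
\item[(i)] For all $f$ with $\|f\|_H\le n$, we have $P_nh[u_f]\ge-CK\log n/n$.
\item[(ii)] For all $f$ with $\|f\|_H\le\sqrt K\log n$,
\[
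|(P_n-P)h[u_f]|\le\Bigl(\frac12+C\eta\Bigr)\mathcal E(\overline f)+c\,aV\frac Kn+C\eta\frac Kn.
\]
\end{enumerate}
\end{proposition}

Part (i) serves only to bound $\|f_D\|_H$. In part (ii), every constant $C$ is multiplied by $\eta\to0$, which is why only $a$ and $V$ survive in Theorem~\ref{thm:gen}.

\subsection{Bounding the Approximation Error}\label{sec:approx}

\begin{proposition}\label{prop:approx}
For large $n$, there is $f_0\in H$ with
\[
\|f_0\|_H^2\le C\gamma^{-d},\qquad \|f_0-f^*\|_\infty\le cBN^{-\alpha}.
\]
\end{proposition}

Convolution with a Gaussian, as in \citet{eberts2013} and \citet{wen2025}, gives the same order for the norm and an error of order $\gamma^\alpha$. A frequency cutoff gains the factor $(\log n)^{-\alpha/2}$. This is the gain needed to balance the dimension in Lemma~\ref{lem:scales}(i).

\section{Proofs}\label{sec:proofs}

The proofs follow the order of the statements. Those in Section~\ref{sec:proof4} do not use the theorems of Section~\ref{sec:main}.

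\subsection{Proofs Related to Section \ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:eff}]
Let $\mathcal C$ be the space of $C^1$ functions $\phi$ on $\R$ such that $\phi$ and $\phi'$ vanish at infinity, with norm $\sup|\phi|+\sup|\phi'|$. We claim that the closed span of $\{\psi_1(\cdot-t):t\in\mathbb Q\}$ in $\mathcal C$ contains $C_c^\infty(\R)$.

Every continuous functional on $\mathcal C$ has the form $\phi\mapsto\int\phi\,d\mu_0+\int\phi'\,d\mu_1$ with finite signed measures $\mu_0,\mu_1$. If it annihilates the rational translates of $\psi_1$, then by continuity it annihilates all translates. As $\psi_1$ is odd, this means $\psi_1*\mu_0=\psi_1'*\mu_1$. We have $\psi_1,\psi_1'\in L_2(\R)$ and $|\mathcal F\psi_1(\omega)|=2\pi e^{-|\omega|}>0$ almost everywhere. Hence $\mathcal F\mu_0=i\omega\mathcal F\mu_1$, so $\mu_0$ is the distributional derivative of $\mu_1$. The functional therefore vanishes on $C_c^\infty(\R)$, and the Hahn--Banach theorem proves the claim.

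Let $v>1/I(F)$. By \eqref{eq:fisher} there is $\phi\in C_c^\infty(\R)$ with
\begin{equation}\label{eq:phi}
\E\phi'(\epsilon)>0,\qquad \E\phi(\epsilon)^2<v\,(\E\phi'(\epsilon))^2.
\end{equation}
We may also assume $\E\phi(\epsilon)=0$. Indeed, take $\chi\in C_c^\infty(\R)$ with $\chi(0)=1$, and consider
\[
\phi_R:=\phi-\frac{\E\phi(\epsilon)}{\E\chi(\epsilon/R)}\,\chi(\cdot/R).
\]
Then $\E\phi_R(\epsilon)=0$, while $\E\phi_R'(\epsilon)\to\E\phi'(\epsilon)$ and $\E\phi_R(\epsilon)^2\to\operatorname{Var}\phi(\epsilon)$ as $R\to\infty$.

By the claim, there are losses in $\mathcal L_\infty$ whose scores $\psi^{(j)}$ converge to $\phi$ in $\mathcal C$. The function $t\mapsto\E\phi(\epsilon-t)$ has a zero with negative derivative at $0$. By uniform convergence, $t\mapsto\E\psi^{(j)}(\epsilon-t)$ has a zero $b^{(j)}$ for large $j$, with $b^{(j)}\to0$. The means of $(\psi^{(j)})'$ and $(\psi^{(j)})^2$ at $\epsilon-b^{(j)}$ converge to $\E\phi'(\epsilon)$ and $\E\phi(\epsilon)^2$. By \eqref{eq:phi}, $b^{(j)}$ is eventually a center with variance less than $v$. This proves the first assertion.

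In both examples, $\E\psi_\sigma(\epsilon)=0$ and $a=-\int\psi_\sigma p'>0$. So $0$ is a center for every $\sigma$. Since $V(\ell_\sigma,0)$ is continuous in $\sigma$, we may use real scales. In Example~\ref{ex:student}, $\psi_\sigma$ is a multiple of $-p'/p$ for $\sigma=s\sqrt\nu$, which gives $V=1/I(F)$.

In Example~\ref{ex:pareto}, take $\sigma=s/(1+\zeta)$. For $0<t\le\sigma$,
\[
|p'(t)|=\frac{1+\zeta}{2s^2}\Bigl(1+\frac{\zeta t}s\Bigr)^{-2-1/\zeta}\ge\frac{1+\zeta}{2e^2s^2}.
\]
Thus $a\ge(1+\zeta)\ell_\sigma(\sigma)/(e^2s^2)=\log2/(e^2(1+\zeta))$. Also $\E\psi_\sigma(\epsilon)^2\le p(0)\int\psi_\sigma^2=\pi\sigma^3/s$. Hence $V\le\pi e^4(\log2)^{-2}s^2/(1+\zeta)\le360/I(F)$, because $I(F)\le(1+\zeta)/s^2$.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:main}}

\subsubsection{Proofs Related to Section \ref{sec:cal}}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
By scaling, let $\sigma=1$. It suffices to prove the lower bound in \eqref{eq:cal}. Indeed, it implies $g'(0)=0$ and $a=g''(0)\ge2\theta$, so $b$ is a center. The upper bound then follows from $g''\le2$.

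(a) By Khintchine's representation of symmetric unimodal laws, $\epsilon$ has the law of $ZU$, where $Z\ge0$ and $U$ is independent of $Z$ and uniform on $[-1,1]$. For $u\ge0$ and $z>0$,
\[
\E\psi_1(u-zU)=\frac{\ell_1(u+z)-\ell_1(u-z)}{2z}=\frac1z\operatorname{artanh}\frac{2uz}{1+u^2+z^2}\ge\frac{2u}{1+u^2+z^2}\ge\frac{\psi_1(u)}{1+z^2}.
\]
The resulting inequality also holds for $z=0$. Hence $g'(u)=\E\psi_1(u-\epsilon)\ge\theta\psi_1(u)$ with $\theta:=\E(1+Z^2)^{-1}>0$. Integrating and using that $g$ is even gives the bound. Finally, $\E\psi_1'(zU)=2/(1+z^2)$, so $a=2\theta$.

(b) Let $t=\epsilon-b$ and $|u|=2\sinh y$ with $y>0$. Then $g(u)=\E\log R$, where
\[
R:=\frac{1+(t-u)^2}{1+t^2}
\quad\text{is the Rayleigh quotient of}\quad
\begin{pmatrix}1&-u\\-u&1+u^2\end{pmatrix}
\quad\text{at }(t,1).
\]
This matrix has determinant $1$ and trace $2+u^2=2\cosh2y$, so $R\in[e^{-2y},e^{2y}]$. On this interval the logarithm lies above its chord:
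\[
\log R\ge\frac{2y}{\sinh2y}\,(R-\cosh2y).
\]
The assumptions give $\E R=1+\pi_0u^2$, so $\E R-\cosh2y=2(2\pi_0-1)\sinh^2y$. Therefore
\[
\frac{g(u)}{2\pi_0-1}\ge2y\tanh y\ge2\log\cosh y=\log(1+u^2/4)\ge\tfrac14\log(1+u^2).
\]

(c) The function $\psi_1$ increases on $[0,1]$, is bounded by $1$ in absolute value, and satisfies $\psi_1(1/5)=5/13$. If $|\epsilon|\le1/8$, then $13/40\pm\epsilon\in[1/5,9/20]$. Hence
\[
\E\psi_1(13/40\pm\epsilon)\ge\tfrac34\cdot\tfrac5{13}-\tfrac14>0.
\]
So $t\mapsto\E\psi_1(\epsilon-t)$ has a zero $b$ with $|b|\le13/40$. For this $b$ we have $\pi_0\ge\frac34(1+(9/20)^2)^{-1}>3/5$, and (b) gives the bound with $\theta=1/20$. The bound shows that $b$ is the unique minimizer of $t\mapsto\E[\ell_1(\epsilon-t)-\ell_1(\epsilon)]$. If $F$ is symmetric, this function is even, so $b=0$.
\end{proof}

The equation $\pi_0=1/2$ is the Cauchy likelihood equation for the scale. Part (b) was suggested by the unimodality of the joint Cauchy likelihood in location and scale \citep{copas1975}.

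\subsubsection{Proofs Related to Section \ref{sec:gen}}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
We use the conventions of Section~\ref{sec:error}. Take $f_0$ from Proposition~\ref{prop:approx}. For large $n$ we have $u_0:=u_{f_0}=f_0-f^*$, with $\|u_0\|_\infty\le\eta$ and $\|u_0\|^2\le CK/n$. Apply Lemma~\ref{lem:bern} to $h[u_0]$ with $\delta=\eta$ and $\tau=\eta^2K$. Together with \eqref{eq:taylor}, it gives $P_nh[u_0]\le\frac a2\|u_0\|^2+C\eta K/n$ with high probability. Since $\|f_0\|_H^2\le C\eta K$, inequality \eqref{eq:erm} becomes
\begin{equation}\label{eq:erm2}
n^{-1}\|f_D\|_H^2+P_nh[u_{f_D}]\le c\,aB^2N^{-2\alpha}+C\eta K/n.
\end{equation}
We work on the intersection of this event with that of Proposition~\ref{prop:sample}.

Because $|h[u_{f_D}]|\le C$, inequality \eqref{eq:erm2} gives $\|f_D\|_H^2\le Cn\le n^2$. Proposition~\ref{prop:sample}(i) and \eqref{eq:erm2} then improve this to $\|f_D\|_H^2\le CK\log n\le K\log^2n$. So Proposition~\ref{prop:sample}(ii) applies to $f_D$, and \eqref{eq:erm2} yields
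\[
\Bigl(\frac12-C\eta\Bigr)\mathcal E(\overline f_D)\le c\,a\Bigl(B^2N^{-2\alpha}+V\frac Kn\Bigr)+C\eta\frac Kn.
\]
For large $n$ we have $C\eta\le1/4$ and $C\eta K/n\le aB^2N^{-2\alpha}$, and the failure probability $C\exp(-\eta^2K)$ is at most $\exp(-K/\log n)$. With \eqref{eq:basic}, this proves \eqref{eq:gen}.
\end{proof}

\subsubsection{Proofs Related to Section \ref{sec:rates}}

Since $\ell_\sigma(u)$ is a concave function of $u^2$,
\begin{equation}\label{eq:concave}
\ell_\sigma(u)\ge u^2\,\ell_\sigma(W)/W^2\qquad\text{for }|u|\le W.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:kcrr}]
By \eqref{eq:cal} and \eqref{eq:concave}, condition \eqref{eq:cond} holds with $W=2M$, $w=M-M_0-|b|$ and $\kappa=\theta\ell_\sigma(2M)/(4M^2)$. Apply Theorem~\ref{thm:gen}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step 1: a good loss and band.}
Choose $\ell\in\mathcal L$ and a center $b$ with $V(\ell,b)<v$. By \eqref{eq:taylor}, there is $W>0$ such that $g(u)\ge au^2/4$ for $|u|\le W$.

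The class $\Sigma$ is uniformly equicontinuous. Fix a dyadic partition on whose cells every $f^*\in\Sigma$ oscillates by at most $W/4$, and a rational $r\in(0,W/4]$. On each cell, let $M_-$ be the largest multiple of $r$ not exceeding $\inf(f^*+b)-W/4$. Let $M_+$ be the smallest multiple of $r$ not less than $\sup(f^*+b)+W/4$. Then \eqref{eq:cond} holds with $\kappa=a/4$ and $w=W/4$.

Since $|f^*|\le M_0$, only finitely many bands arise as $f^*$ ranges over $\Sigma$. For large $n$, all of them, paired with $\ell$, are among the first $n$ pairs in Definition~\ref{def:val}. Also $N:=\lceil(B^2n/v)^{1/(2\alpha+d)}\rceil\le n$. By Theorem~\ref{thm:gen}, with probability at least $1-n^{-2}$ the corresponding fit satisfies
\begin{equation}\label{eq:oraclefit}
\|\overline f_D-f^*-b\|^2\le c\bigl(B^2N^{-2\alpha}+vN^d/n\bigr)\le c\,\Phi_n(v).
\end{equation}

\textit{Step 2: a good candidate.}
Put $\sigma_n=\log n$. Since $|b_n|\le\sigma_n/3$, for large $n$ we have $\|f^*+b_n\|_\infty\le\sigma_n$, and some admissible intercept is within $1/n$ of $b_n-b$. Let $f^\circ$ be the candidate built from this intercept and the fit in \eqref{eq:oraclefit}. Clipping to $[-\sigma_n,\sigma_n]$ does not increase the distance to $f^*+b_n$. Hence on the event \eqref{eq:oraclefit},
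\[
\|f^\circ-f^*-b_n\|^2\le c\,\Phi_n(v)+2n^{-2}.
\]

\textit{Step 3: validation.}
Condition on $D$, and let $P_n'$ be the mean over the second sample. For a candidate $f$, put
\[
u:=f-f^*-b_n,\qquad Z_f:=\ell_{\sigma_n}(\epsilon-b_n-u(X))-\ell_{\sigma_n}(\epsilon-b_n).
\]
Then $|u|\le2\sigma_n$ and $|Z_f|\le\sigma_n|u(X)|$. Theorem~\ref{thm:cal}(c), \eqref{eq:concave} and $\log5>8/5$ give $\|u\|^2/50\le PZ_f\le\|u\|^2$.

There are at most $n^4$ candidates for large $n$. Apply Lemma~\ref{lem:bern} to each of them, with $\delta=1/100$ and $\tau=6\log n$. With probability at least $1-2n^{-2}$, all candidates satisfy
\[
\frac{\|u\|^2}{100}-\frac{C\log^3n}n\le P_n'Z_f\le\frac{101\,\|u\|^2}{100}+\frac{C\log^3n}n.
\]
As $\widehat f_{\mathcal L}$ minimizes $P_n'Z_f$, we obtain
\[
\|\widehat f_{\mathcal L}-f^*-b_n\|^2\le101\,\|f^\circ-f^*-b_n\|^2+C\log^3n/n.
\]
Since $\log^3n/n=o(\Phi_n(v))$, this proves \eqref{eq:main} with probability at least $1-3n^{-2}\ge1-1/n$. The squared error never exceeds $4\log^2n$, so the bound in expectation follows.

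The remaining assertions follow from Lemma~\ref{lem:eff}. Take $v=2/I(F)$ for \eqref{eq:mainI}, and $v=361/I(F)$ in the two examples. If $I(F)=\infty$, every $v>0$ is allowed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varphi\ne0$ be smooth with compact support in $(0,1)^d$ and $\int\varphi=0$. Put $N:=\lceil(B^2nI(F))^{1/(2\alpha+d)}\rceil$. For $j\in\{0,\dots,N-1\}^d$ and $\xi\in\{0,1\}^{N^d}$, define
\[
\varphi_j(x):=BN^{-\alpha}\varphi(Nx-j),\qquad f_\xi:=\sum_j\xi_j\varphi_j.
\]
Scale $\varphi$, depending only on $\alpha$ and $d$, so that $\|\varphi\|\le1$ and its derivatives of orders $k$ and $k+1$ are small. Then the derivatives of $f_\xi$ of order $k$ are $(\alpha-k)$-H\"older with constant $B$. All derivatives of order at most $k$ are $O(N^{k-\alpha})$. Hence $f_\xi\in\Sigma$ for large $n$.

The density $p$ of $F$ satisfies $\int((\sqrt p)')^2=I(F)/4$, so
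\[
\int\bigl(\sqrt{p(y-t)}-\sqrt{p(y)}\bigr)^2dy\le t^2I(F)/4.
\]
If $\xi$ and $\xi'$ differ only at $j$, the squared Hellinger distance between the laws of the two samples is thus at most $nI(F)\|\varphi_j\|^2/4\le1/4$. Their total variation distance is at most $1/2$.

Let $\widehat\xi_j:=\langle\widehat f,\varphi_j\rangle/\|\varphi_j\|^2$. The $\varphi_j$ are orthogonal to each other and to the constants, so Bessel's inequality gives
\[
\min_t\|\widehat f-f_\xi-t\|^2\ge\sum_j\|\varphi_j\|^2(\widehat\xi_j-\xi_j)^2.
\]
Since $x^2+(x-1)^2\ge1/2$, the total variation bound shows that the average of $\E(\widehat\xi_j-\xi_j)^2$ over $\xi$ is at least $1/8$. The average risk is therefore at least $B^2N^{-2\alpha}\|\varphi\|^2/8$, which proves the assertion.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:error}}\label{sec:proof4}

\subsubsection{Proofs Related to Section \ref{sec:scales}}

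We use the entropy bound of \citet{birman1967}: for an integer $j>d/2$ and $r\in(0,1]$, the unit ball of the Sobolev space $W_2^j([0,1]^d)$ can be covered by $\exp(C_{j,d}\,r^{-d/j})$ balls of radius $r$ in $\|\cdot\|_\infty$.

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
(i) Let $m:=\lceil3\log n\rceil$. By Fourier inversion, the Cauchy--Schwarz inequality and \eqref{eq:norm}, the $m$-th derivative of $f$ in any unit direction is bounded by
\[
\|f\|_H\,(\E G^{2m})^{1/2}\le\|f\|_H\,(2/\gamma)^m\sqrt{m!},\qquad G\sim\mathcal N(0,2/\gamma^2).
\]
Partition $\X$ into $Q^d$ equal cubes, where $Q:=\lceil9\sqrt d/(\gamma\sqrt m)\rceil$. Each cube has diameter at most $\gamma\sqrt m/9$. Let $E$ consist of the functions that are polynomials of degree less than $m$ on each cube. Since $m!\ge(m/e)^m$, Taylor expansion on each cube approximates $f$ with error at most
\[
\|f\|_H\,\frac{(2\sqrt m/9)^m}{\sqrt{m!}}\le\|f\|_H\Bigl(\frac{2\sqrt e}9\Bigr)^m\le\|f\|_H\,e^{-m}\le n^{-2}.
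\]
As $\gamma\sqrt m\to0$, we have $\dim E\le(Qm)^d\le c(\sqrt m/\gamma)^d\le cK$ for large $n$.

(ii) Take a maximal $1/n$-separated subset of the ball. For $n\ge4$, its approximants in $E$ are $1/(2n)$-separated and have supremum norm at most $n+1$. By comparison of volumes in $E$, there are at most $(1+4n(n+1))^{\dim E}$ of them.

(iii) Let $j:=d+16$. For $\gamma\le1$ we have $(1+|\omega|^2)^j\le C\gamma^{-2j}e^{\gamma^2|\omega|^2/4}$. So \eqref{eq:norm} gives $\|f\|_{W_2^j}\le C\gamma^{d/2-j}\|f\|_H$. Since $\gamma^dK=(\log n)^{d/2}$, the ball in question lies in a Sobolev ball of radius $C\gamma^{-j}(\log n)^{d/4+1}$. Cover it by balls of radius $\rho^3/2$, and choose one of its elements from each ball that meets it. The logarithm of the size of the resulting net is at most
\[
C\bigl(\gamma^{-j}(\log n)^{d/4+4}\bigr)^{d/j}=C\gamma^{-d}(\log n)^{d/4}=CK(\log n)^{-d/4}\le C\eta^2K.\qedhere
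\]
\end{proof}

\subsubsection{Proofs Related to Section \ref{sec:sample}}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
We have $PZ^2\le\Lambda^2\|u\|^2$ and $|Z|\le\Lambda U$. Bernstein's inequality \citep[Theorem 2.10]{blm2013} gives
\[
|(P_n-P)Z|\le\Lambda\|u\|\sqrt{2\tau/n}+2\Lambda U\tau/n
\]
with probability at least $1-2e^{-\tau}$. The first term is at most $\delta\|u\|^2+\Lambda^2\tau/(\delta n)$.
\end{proof}

We also need the concentration inequality for convex functions \citep[Theorem 6.10]{blm2013}. If $S$ is a convex function of independent variables in $[-\Lambda,\Lambda]$, and $S$ is $L$-Lipschitz for the Euclidean norm, then
\begin{equation}\label{eq:convex}
\Pr\bigl(S>\E S+2\Lambda L\sqrt{2\tau}\bigr)\le e^{-\tau}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
(i) Apply Lemma~\ref{lem:bern} to $h[u_f]$ for each $f$ in the fine net, with $\delta=\kappa$ and $\tau=CK\log n$. By \eqref{eq:basic} and a union bound, the assertion holds on the net with high probability. Passing to the whole ball changes $h[u_f]$ by at most $C/n$.

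(ii) Let $\|f\|_H\le\sqrt K\log n$, and write $u:=u_f$. Choose $f_1$ in the coarse net with $\|f-f_1\|_\infty\le\rho^3$. Since $\sqrt K\log n\le n$, we can also choose $f_2$ in the fine net with $\|f-f_2\|_\infty\le1/n$. Define
\[
A:=\{x\in\X:|u_{f_1}(x)|>\rho\},\qquad u^\sharp:=u\one_A,\qquad u^\flat:=u\one_{A^c}.
\]
The set $A$ ranges over a deterministic family of size at most $\exp(C\eta^2K)$. Put $q(\epsilon,t):=\ell(\epsilon-t)-\ell(\epsilon)+\psi(\epsilon)t$. Then $|q(\epsilon,t)|\le Ct^2$, the function $q$ is $C$-Lipschitz in $t$, and
\begin{equation}\label{eq:split}
h[u]=h[u^\sharp]+q(\epsilon,u^\flat)-\psi(\epsilon)u^\flat.
\end{equation}
We bound the deviations of the three terms on events that do not depend on $f$. Write $\Delta:=\eta(\|u\|^2+K/n)$.

\textit{Step 1: large values.}
Let $z_1:=u_{f_1}\one_A$. For large $n$,
\[
|u^\sharp-z_1|\le\rho^3\one_A\le\rho z_1^2,\qquad |z_1|\le2|u|.
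\]
Apply Lemma~\ref{lem:bern} to $h[z_1]$ and to $z_1^2$, both of which are bounded by $C|z_1|$, with $\delta=\eta$ and $\tau=C\eta^2K$. By a union bound over the coarse net, with high probability both deviations are at most $\eta\|z_1\|^2+C\eta K/n\le C\Delta$ for every $z_1$. Since $\ell$ is Lipschitz and $\rho\le\eta$,
\begin{equation}\label{eq:s1}
|(P_n-P)h[u^\sharp]|\le|(P_n-P)h[z_1]|+C\rho\,(P_n+P)z_1^2\le C\Delta.
\end{equation}

\textit{Step 2: small values, quadratic part.}
Let $z_2:=u_{f_2}\one_{A^c}$. Then $|u^\flat|\le2\rho$, $|u^\flat-z_2|\le1/n$ and $|z_2|\le3\rho$. At most $\exp(CK\log n)$ functions $z_2$ arise in this way.

Both $|q(\epsilon,z_2)|$ and $z_2^2$ are bounded by $C\rho|z_2|$. Apply Lemma~\ref{lem:bern} with $\Lambda=C\rho$, $U=3\rho$, $\delta=\eta$ and $\tau=CK\log n$. With high probability, both deviations are, for every $z_2$, at most
\[
\eta\|z_2\|^2+C\,\frac{\rho^2\log n}{\eta}\,\frac Kn\le C\Delta,
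\]
because $\rho^2\log n=\rho\le\eta^2$. Replacing $z_2$ by $u^\flat$ costs at most $C/n\le C\Delta$. Hence
\begin{equation}\label{eq:s2}
|(P_n-P)q(\epsilon,u^\flat)|+\bigl|\|u^\flat\|_n^2-\|u^\flat\|^2\bigr|\le C\Delta.
\end{equation}

\textit{Step 3: small values, linear part.}
For large $n$ we have $2\rho<w$. So clipping is inactive on $A^c$, and $u^\flat=(f-f^*)\one_{A^c}$. By Lemma~\ref{lem:scales}(i), $u^\flat$ is uniformly within $n^{-2}$ of an element of the linear space
\[
E_A:=\{(e+tf^*)\one_{A^c}:e\in E,\ t\in\R\},\qquad \dim E_A\le J:=\dim E+1\le cK.
\]
Condition on $X_1,\dots,X_n$, and put
\[
S_A:=\sup\bigl\{|P_n\psi(\epsilon)e|:e\in E_A,\ \|e\|_n\le1\bigr\}.
\]
This is $n^{-1/2}$ times the Euclidean norm of the projection of $(\psi(\epsilon_i))_{i=1}^n$ onto a fixed subspace of dimension at most $J$. In particular, it is convex and $n^{-1/2}$-Lipschitz in that vector. The $\psi(\epsilon_i)$ are independent, bounded and centered, with variance $a^2V$. So the conditional mean of $S_A$ is at most $a\sqrt{VJ/n}$. By \eqref{eq:convex} with $\tau=C\eta^2K$ and a union bound, with high probability
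\[
S_A\le a\sqrt{VJ/n}+C\eta\sqrt{K/n}\qquad\text{for all }A.
\]
Using $xy\le x^2/4+y^2$ and then \eqref{eq:s2}, we obtain
\begin{align}
|P_n\psi(\epsilon)u^\flat|&\le S_A\|u^\flat\|_n+C/n\nonumber\\
&\le\frac a4\|u^\flat\|_n^2+\frac{aVJ}n+C\eta\Bigl(\|u^\flat\|_n^2+\frac Kn\Bigr)\le\frac a4\|u^\flat\|^2+\frac{aVJ}n+C\Delta.\label{eq:s3}
\end{align}
Also $P\psi(\epsilon)u^\flat=0$, since $\epsilon$ and $X$ are independent.

\textit{Step 4: conclusion.}
We have $g\ge0$ on $[-W,W]$ and $|u^\flat|\le2\rho$. So \eqref{eq:taylor} gives
\[
\mathcal E(\overline f)\ge Ph[u^\flat]\ge(a/2-C\rho)\|u^\flat\|^2,
\]
and therefore $\frac a4\|u^\flat\|^2\le\frac12\mathcal E(\overline f)+C\Delta$. Combining this with \eqref{eq:split}--\eqref{eq:s3} yields
\[
|(P_n-P)h[u]|\le\tfrac12\mathcal E(\overline f)+aVJ/n+C\Delta.
\]
Finally, $\Delta\le\eta\,\mathcal E(\overline f)/\kappa+\eta K/n$ by \eqref{eq:basic}.
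\end{proof}

\subsubsection{Proofs Related to Section \ref{sec:approx}}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Fix a real even Schwartz function $\phi$ on $\R^d$ whose Fourier transform takes values in $[0,1]$, equals $1$ near the origin, and vanishes outside the unit ball. Then $\int\phi=1$, and all higher moments of $\phi$ vanish. Put $\beta:=\min\{\alpha,1\}$ and
\[
\Omega:=\gamma^{-1}\sqrt{4\beta\log(1/\gamma)},\qquad \phi_\Omega:=\Omega^d\phi(\Omega\,\cdot),\qquad G:=f^*\one_{[-1,2]^d},\qquad f_0:=\phi_\Omega*G.
\]
Since $\log(1/\gamma)/\log n\to1/(2\alpha+d)$, we have $\Omega\ge cN$ for large $n$.

Taylor's formula and the vanishing moments give $|\phi_\Omega*f^*-f^*|\le cB\Omega^{-\alpha}$. On $\X$ we also have
\[
|\phi_\Omega*(f^*-G)|\le M_0\int_{|y|\ge\Omega}|\phi(y)|\,dy\le C\Omega^{-\alpha-1}.
\]
Hence $\|f_0-f^*\|_\infty\le cBN^{-\alpha}$ for large $n$.

The function $f^*$ is bounded and $\beta$-H\"older continuous. Treating separately the points within distance $|y|$ of the boundary of $[-1,2]^d$, we get
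\[
\int|G(x+y)-G(x)|^2dx\le C\min\{|y|^{2\beta}+|y|,\,1\}\le C|y|^\beta.
\]
Average this over $y\sim\mathcal N(0,\gamma^2I_d)$ and apply Plancherel's identity. The result is
\[
\int|\mathcal FG(\omega)|^2\bigl(1-e^{-\gamma^2|\omega|^2/2}\bigr)d\omega\le C\gamma^\beta,
\qquad\text{so}\qquad
\int_{|\omega|>1/\gamma}|\mathcal FG(\omega)|^2d\omega\le C\gamma^\beta.
\]
Now $|\mathcal Ff_0|\le|\mathcal FG|\one_{\{|\omega|\le\Omega\}}$ and $e^{\gamma^2\Omega^2/4}=\gamma^{-\beta}$. Splitting the integral in \eqref{eq:norm} at $|\omega|=1/\gamma$ gives
\[
\|f_0\|_H^2\le C\gamma^{-d}\Bigl(e^{1/4}\int|\mathcal FG|^2+\gamma^{-\beta}\cdot C\gamma^\beta\Bigr)\le C\gamma^{-d}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

KCRR attains the rate $n^{-2\alpha/(2\alpha+d)}$ over all H\"older classes, for every design and every noise law independent of the covariates. When the loss and the clipping bounds are chosen by validation, the dependence on the H\"older radius and on the noise is optimal as well, and the noise enters only through its Fisher information.

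These results have limits. Like those of \citet{wen2025}, they concern global minimizers of a nonconvex problem, and we make no computational claim. The sample size from which \eqref{eq:mainI} holds depends on $F$, on $\Sigma$ and on the enumeration in Definition~\ref{def:val}, and it may be very large. The constants in the upper and lower bounds do not match. Finally, when $I(F)=\infty$ we show that the risk is of smaller order than $n^{-2\alpha/(2\alpha+d)}$, but we do not determine that order.

\begin{thebibliography}{99}\small

\bibitem[Bickel(1982)]{bickel1982}
P.~J. Bickel. On adaptive estimation. \emph{The Annals of Statistics}, 10:647--671, 1982.

\bibitem[Birman and Solomjak(1967)]{birman1967}
M.~\v{S}. Birman and M.~Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik}, 2:295--317, 1967.

\bibitem[Boucheron et~al.(2013)]{blm2013}
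S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Cai and Zhou(2009)]{cai2009}
T.~T. Cai and H.~H. Zhou. Asymptotic equivalence and adaptive estimation for robust nonparametric regression. \emph{The Annals of Statistics}, 37:3204--3235, 2009.

\bibitem[Chichignoud and Lederer(2014)]{chichignoud2014}
M.~Chichignoud and J.~Lederer. A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. \emph{Bernoulli}, 20:1560--1599, 2014.

\bibitem[Copas(1975)]{copas1975}
J.~B. Copas. On the unimodality of the likelihood for the Cauchy distribution. \emph{Biometrika}, 62:701--704, 1975.

\bibitem[Cox(1983)]{cox1983}
D.~D. Cox. Asymptotics for M-type smoothing splines. \emph{The Annals of Statistics}, 11:530--551, 1983.

\bibitem[Eberts and Steinwart(2013)]{eberts2013}
M.~Eberts and I.~Steinwart. Optimal regression rates for SVMs using Gaussian kernels. \emph{Electronic Journal of Statistics}, 7:1--42, 2013.

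\bibitem[Efromovich(1996)]{efromovich1996}
S.~Efromovich. On nonparametric regression for IID observations in a general setting. \emph{The Annals of Statistics}, 24(3), 1996.

\bibitem[Feng et~al.(2015)]{feng2015}
Y.~Feng, X.~Huang, L.~Shi, Y.~Yang, and J.~A.~K. Suykens. Learning with the maximum correntropy criterion induced losses for regression. \emph{Journal of Machine Learning Research}, 16:993--1034, 2015.

\bibitem[Golubev(1992)]{golubev1992}
G.~K. Golubev. Asymptotic minimax estimation of regression in the additive model. \emph{Problems of Information Transmission}, 28(2), 1992.

\bibitem[Hamm and Steinwart(2021)]{hamm2021}
T.~Hamm and I.~Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. \emph{The Annals of Statistics}, 49:3153--3180, 2021.

\bibitem[Huber(1981)]{huber1981}
P.~J. Huber. \emph{Robust Statistics}. Wiley, 1981.

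\bibitem[Kalogridis(2026)]{kalogridis2026}
I.~Kalogridis. Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993, 2026.

\bibitem[Lin and Reimherr(2025)]{lin2025}
H.~Lin and M.~Reimherr. Fixed-Gaussian spectral algorithms: Minimax optimal rates for misspecified learning and transfer. arXiv:2501.10870, 2025.

\bibitem[Stone(1975)]{stone1975}
C.~J. Stone. Adaptive maximum likelihood estimators of a location parameter. \emph{The Annals of Statistics}, 3:267--284, 1975.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[van~der Vaart and van Zanten(2009)]{vaart2009}
A.~W. van~der Vaart and J.~H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{The Annals of Statistics}, 37:2655--2675, 2009.

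\bibitem[Wang(2026)]{wang2026}
C.~Wang. On the optimality of random features under general conditions: Misspecified cases and robust learning. arXiv:2610.18333, 2026.

\bibitem[Wen et~al.(2025)]{wen2025}
H.~Wen, A.~Betken, and W.~Koolen. On the robustness of kernel ridge regression using the Cauchy loss function. arXiv:2503.20120, 2025.

\bibitem[Wendland(2005)]{wendland2005}
H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem[Zhao and Yang(2023)]{zhao2023}
B.~Zhao and Y.~Yang. Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399, 2023.

\end{thebibliography}

\end{document}
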